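# Infinitely Smooth Refinable Kernels of Finite Range

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel $K$ on $\mathbb R^d$ is refinable with constant $\lambda$ if its reproducing kernel Hilbert space is contained isometrically in that of $\lambda K(2\cdot,2\cdot)$. We construct refinable kernels that are infinitely differentiable, invariant under integer shifts, and zero outside an arbitrarily thin strip around the diagonal. Nonzero kernels of this kind exist if and only if $\lambda\ge 2^d$. Among the smoothness classes defined by concave weights, they attain exactly the non-quasianalytic ones. All of them are universal, and none has a frame of kernel functions. For $d=1$ and $\lambda>2$, we also obtain refinable kernels from compactly supported $C^\infty$ refinable functions with values in $\ell^2$ and a finite orthonormal mask.

**Keywords:** refinable kernels, compact support, refinable function vectors, non-quasianalytic classes, reproducing kernel Hilbert spaces

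## 1. Introduction

This paper determines how smooth a refinable kernel can be when it vanishes away from the diagonal. Let $K$ be a positive semi-definite kernel on $\mathbb R^d$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and set $K_n:=\lambda^nK(2^n\cdot,2^n\cdot)$. Xu and Zhang (2007) call $K$ *refinable* with constant $\lambda>0$ if $\mathcal H_K$ is a subspace of $\mathcal H_{K_1}$ with the same inner product. By their Theorem 1, this means that
$$f(\cdot/2)\in\mathcal H_K\quad\text{and}\quad \|f(\cdot/2)\|_{\mathcal H_K}^2=\lambda\|f\|_{\mathcal H_K}^2,\qquad f\in\mathcal H_K. \tag{1}$$
In regularized learning, refinability lets one enlarge the hypothesis space without changing the penalty of any earlier predictor.

Two further properties are desirable. Smooth kernels give smooth predictors, and kernels of finite *range*
$$\rho(K):=\sup\{|x-y|:K(x,y)\ne0\}$$
give sparse kernel matrices. Neither main construction of Xu and Zhang (2007) provides both infinite smoothness and finite range. Their translation invariant kernels have infinite range. Their kernels defined by refinable functions are only finitely smooth, because a nonzero compactly supported refinable function with a finite mask is never $C^\infty$ (Daubechies and Lagarias, 1991; Wang and Xu, 2013). Orthonormal wavelets meet a similar obstruction already under exponential decay (Daubechies, 1992, Corollary 5.5.3).

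The ways around this obstruction that we know of all give up (1). The nonstationary wavelets of Cohen and Dyn (1996) are $C^\infty$ and compactly supported, but their spaces are not dilates of one space. Smooth compactly supported radial kernels (Platte, 2015) are translation invariant, and hence not refinable. Later work on kernel refinement drops the dilation (Xu and Zhang, 2009) or also the equality of norms (Zhang and Zhao, 2013).

We show that (1) itself is no obstruction. Call $K$ *shift invariant* if $K(x+k,y+k)=K(x,y)$ for all $k\in\mathbb Z^d$. Nonzero shift invariant $C^\infty$ refinable kernels of finite range exist precisely when $\lambda\ge2^d$. Their RKHS can be placed in a smoothness class given by a concave weight precisely when that class contains nonzero compactly supported functions (Theorem 12). For $d=1$ and $\lambda>2$, a $C^\infty$ example arises from a stationary refinement equation with a finite orthonormal mask, once the refinable function may take values in $\ell^2$ (Theorem 7). To our knowledge, no nonzero $C^\infty$ refinable kernel of finite range was known before.

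The paper has six sections. Section 2 gives necessary conditions. In Section 3 we obtain a criterion for refinability that can be met by small perturbations of high frequency. We apply it to a fixed refinement equation in Section 4, and in Section 5 we use it to reach the sharp constant and the sharp smoothness. Section 6 concludes.

## 2. Necessary Conditions for Refinable Kernels of Finite Range

In this section we identify what no construction can achieve. We write $\hat f(t):=\int f(x)e^{-i(x,t)}dx$. A *weight* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge\log(1+t)$. We extend it by $\omega(t):=\omega(|t|)$, and the extension is subadditive. Let $W_\omega$ be the space of $f\in L^2(\mathbb R^d)$ with $\int|\hat f|^2e^{N\omega}<\infty$ for every $N$. The weight is *non-quasianalytic* if
$$\int_1^\infty\omega(t)\,t^{-2}dt<\infty. \tag{2}$$
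Examples are $\log(1+t)$ and the Gevrey weights $\log(1+t)+t^s$, $0<s<1$. Note that a continuous shift invariant kernel is bounded.

**Proposition 1** *Let $K\neq0$ be a bounded continuous kernel of finite range on $\mathbb R^d$. Then $\mathcal H_K$ embeds continuously in $L^2(\mathbb R^d)$. If $K$ is refinable, then $\lambda\ge2^d$. If $\mathcal H_K\subseteq W_\omega$, then (2) holds.*

**Proof** By Schur's test, $K$ defines a bounded operator on $L^2$. Hence $|\int f\bar\ell\,|\le C\|f\|_{\mathcal H_K}\|\ell\|_2$ for continuous compactly supported $\ell$, and so $\|f\|_2\le C\|f\|_{\mathcal H_K}$. If (1) holds, applying this to $f(2^{-j}\cdot)$ gives $2^{jd}\|f\|_2^2\le C^2\lambda^j\|f\|_{\mathcal H_K}^2$ for all $j\in\mathbb N$. Thus $\lambda\ge2^d$.

Suppose that $\mathcal H_K\subseteq W_\omega$, and take $f:=K(\cdot,y)\ne0$. By Fubini's theorem, the restriction $F$ of $\hat f$ to some line parallel to the first axis is nonzero and satisfies $\int|F|^2e^\omega<\infty$. It is the Fourier transform of a compactly supported function, so $\int|\log|F(t)||(1+t^2)^{-1}dt<\infty$ by the Paley–Wiener theorem. Now (2) follows from $\omega\le|F|^2e^\omega-2\log|F|$. ■

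The next result adapts the Taylor argument that gives vanishing moments to smooth wavelets (Daubechies, 1992, Section 5.5). A kernel is *universal* if for each compact set $X$ the functions $K(\cdot,y)$, $y\in X$, span a dense subspace of $C(X)$.

**Proposition 2** *Let $K\ne0$ be a shift invariant $C^\infty$ refinable kernel of finite range on $\mathbb R^d$. Then $K$ is universal, no family $\{K(\cdot,z_j)\}$ is a frame for $\mathcal H_K$, and $K$ is not translation invariant.*

**Proof** Suppose that a measure $\beta\ne0$ on a compact set $X$ annihilates $K(\cdot,y)$ for all $y\in X$. Then $\iint K\,d\beta\,d\bar\beta=0$, so $\beta$ annihilates $\mathcal H_K$. Let $r$ be the least order of a nonzero moment $\beta_\alpha:=\int x^\alpha d\beta$, and take $f:=K(\cdot,y_0)\ne0$. For each dyadic rational point $s$, the function $f(s+2^{-j}\cdot)$ lies in $\mathcal H_K$ for large $j$. Integrating it against $2^{jr}\beta$ and letting $j\to\infty$ gives
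$$\sum_{|\alpha|=r}\beta_\alpha\,\partial^\alpha f(s)/\alpha!=0 .$$
By continuity this holds for all $s$. Taking Fourier transforms gives $f=0$, a contradiction. Thus $K$ is universal.

In particular, $K(z,z)>0$ for all $z$. The upper frame bound, applied to $K(\cdot,z)$, therefore prevents the points $z_j$ of a frame from accumulating at $z$. Only finitely many $K(\cdot,z_j)$ are then nonzero on the unit ball. The restriction of $\mathcal H_K$ to that ball is finite dimensional, contrary to universality.

Finally, if $K(x,y)=k(x-y)$, Theorem 23 of Xu and Zhang (2007) gives $\hat k=\lambda2^{-d}\hat k(\cdot/2)$ almost everywhere on $\{\hat k>0\}$. This set has full measure because $\hat k$ is entire. Integration gives $\lambda=1$, contradicting Proposition 1. ■

## 3. A Sufficient Condition for Refinability

From here until Theorem 12, we work with real kernels on $\mathbb R$. We write $K\le K'$ if $K'-K$ is a kernel, and $\langle f,\ell\rangle:=\int f\ell$. Let $C_c$ denote the real continuous functions of compact support.

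We use the following form of Lemma 5 of Xu and Zhang (2007). If $K(x,y)=\sum_\alpha e_\alpha(x)e_\alpha(y)$, then the *synthesis map* $c\mapsto\sum c_\alpha e_\alpha$ takes $\ell^2$ onto $\mathcal H_K$ and is isometric on the orthogonal complement of its null space. Thus the $e_\alpha$ form a tight frame with bound one, and they form an orthonormal basis if this map is injective.

Fix $\mu\ge4$. For $f\in C_c$ and shift invariant $K$, define
$$[f](x,y):=\sum_{k\in\mathbb Z}f(x-k)f(y-k),\qquad (SK)(x,y):=\frac1\mu\sum_{a=0}^1K\Big(\frac{x-a}2,\frac{y-a}2\Big).$$
The operator $S$ preserves shift invariance and order, and $S[f]=\mu^{-1}[f(\cdot/2)]$. For $\ell\in C_c$ and an integer $J\ge0$, set
$$Q_J(K,\ell):=\sum_{a=0}^{2^J-1}\iint K(x-a2^{-J},y-a2^{-J})\,\ell(x)\ell(y)\,dx\,dy .$$
For kernels $K$, this quantity increases with $K$ and with $J$. Moreover,
$$Q_J([f],\ell)=\sum_{s\in2^{-J}\mathbb Z}\langle f(\cdot-s),\ell\rangle^2. \tag{3}$$
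We say that $g$ is *detected in $K$ at level $J\in\mathbb N$* if some $\ell\in C_c$ satisfies
$$\langle g,\ell\rangle^2>(1-2^{-J})\,Q_J(K,\ell). \tag{4}$$
This property survives sufficiently small uniform perturbations of $g$ and $K$.

The next theorem concerns a system with integer shifts at all coarse scales, as in the quasi-affine systems of Ron and Shen (1997).

**Theorem 3** *Let $K$ be a continuous shift invariant kernel such that, pointwise,*
$$K-SK=\sum_{i\in I}[g_i] \tag{5}$$
*for a countable family $g_i\in C_c$. Let $U$ be a set of finitely supported real unit vectors with dense span in $\ell^2(I)$. Suppose that for each $u\in U$ the function $g_u:=\sum u_ig_i$ is detected in $K$ at every level. Then*
$$g_{i,j,k}:=\mu^{-j/2}g_i(2^{-j}(\cdot-k)),\qquad i\in I,\ j\ge0,\ k\in\mathbb Z,$$
*form an orthonormal basis for $\mathcal H_K$. The maps $V_af:=\mu^{-1/2}f((\cdot-a)/2)$, $a=0,1$, are isometries of $\mathcal H_K$ whose ranges are orthogonal to each other and to all $g_i$. In particular, $K$ is refinable with constant $\mu$.*

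**Proof** Since $\|S^jK\|_\infty\le(2/\mu)^j\|K\|_\infty$, iterating (5) gives $K(x,y)=\sum g_{i,j,k}(x)g_{i,j,k}(y)$. We must show that the synthesis map is injective.

Suppose that $\sum c_{i,j,k}g_{i,j,k}=0$ with $0\ne c\in\ell^2$. The series converges uniformly because $K$ is bounded. Let $m$ be the least $j$ that carries a nonzero coefficient. After an integer translation, there is $u\in U$ with $\alpha:=\sum_iu_ic_{i,m,0}\ne0$.

Take $J>m$, and let $\ell$ satisfy (4) for $g_u$. Define
$$z_{i,j,k}:=\mu^{m/2}\langle g_{i,j,k}(2^m\cdot),\ell\rangle,\qquad j\ge m,$$
so that $\sum c_{i,j,k}z_{i,j,k}=0$. If $k=2^mk'+a$ with $0\le a<2^m$, then
$$\mu^{m/2}g_{i,j,k}(2^mx)=g_{i,j-m,k'}(x-a2^{-m}).$$
Hence $\|z\|^2=Q_m(K,\ell)\le Q_J(K,\ell)$.

Regard $u$ as a unit vector supported on the indices $(i,m,0)$. Then
$$(z,u)^2=\langle g_u,\ell\rangle^2>(1-2^{-J})\|z\|^2,$$
so $u$ lies within $2^{-J/2}$ of a multiple of $z$. It follows that $|\alpha|\le2^{-J/2}\|c\|$. Letting $J\to\infty$ gives a contradiction.

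The remaining claims follow from $V_ag_{i,j,k}=g_{i,j+1,2k+a}$. ■

Because $V_0$ and $V_1$ have orthogonal ranges, averaging halves the constant. Let $Af:=\int_0^1f(\cdot-s)\,ds$.

**Proposition 4** *Suppose that $K$ satisfies the hypotheses of Theorem 3 and has finite range. Set $K^A(x,y):=\int_0^1\!\int_0^1K(x-s,y-s')\,ds\,ds'$. Then $A:\mathcal H_K\to\mathcal H_{K^A}$ is unitary, and $K^A$ is refinable with constant $\mu/2$.*

**Proof** We have $K^A(x,y)=\sum Ag_{i,j,k}(x)\,Ag_{i,j,k}(y)$. The operator $A$ is injective on $L^2(\mathbb R)$, which contains $\mathcal H_K$. Hence the synthesis map of the functions $Ag_{i,j,k}$ is injective, and they form an orthonormal basis. A change of variables gives
$$(Af)(\cdot/2)=\tfrac{\sqrt\mu}2\,A(V_0f+V_1f). \tag{6}$$
The squared norm of the right side is $\frac\mu2\|f\|_{\mathcal H_K}^2$, which proves (1). ■

## 4. Smooth Refinable Kernels Defined by Refinable Function Vectors

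In this section we exhibit a refinement equation whose generic smooth solution satisfies Theorem 3. Let $\mu>4$. Choose $m\in\mathbb N$ such that $q:=2^{m+1}-1$ satisfies $q^2<\mu^m$.

Let $\mathbb T$ be the tree of finite words $w=a_1\cdots a_j$, including the empty word $\emptyset$, in which $a_i\in\{0,\dots,q-1\}$ if $m$ divides $i$, and $a_i=0$ otherwise. A word $w$ has $q_w\in\{1,q\}$ children $wa$. For $w$ of length $j$, set $I_w:=[0,2^{1+(j\bmod m)}]$. Consider the equations
$$\varphi_w(x/2)=\sqrt{\mu/q_w}\,\sum_{a=0}^{q_w-1}\varphi_{wa}(x-a),\qquad w\in\mathbb T. \tag{7}$$
Let $\mathcal F$ be the Fréchet space of real $C^\infty$ solutions $\varphi=(\varphi_w)$ with $\operatorname{supp}\varphi_w\subseteq I_w$ and
$$\|\varphi\|_N^2:=\sum_w\|\varphi_w\|_{C^N}^2<\infty\quad\text{for all }N.$$

To produce solutions, fix smooth functions $\theta_0,\dots,\theta_{q-1}\ge0$ with bounded derivatives, with sum one, and with $\operatorname{supp}\theta_a\cap[0,q+1]\subseteq[a,a+2]$. Set $\theta_{v,a}:=\theta_a$ if $q_v=q$, and $\theta_{v,0}:=1$ if $q_v=1$. For smooth $f$ supported in $I_w$, define $\zeta=\Theta_wf$ by $\zeta_w:=f$ and
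$$\zeta_{va}(x):=\sqrt{q_v/\mu}\;\theta_{v,a}(x+a)\,\zeta_v\big((x+a)/2\big)$$
for all $v$ beginning with $w$. All other components are zero. Then $\operatorname{supp}\zeta_v\subseteq I_v$, and $\zeta$ satisfies (7) except possibly at the parent of $w$.

**Lemma 5** *For every $N$ we have $\|\Theta_wf\|_N\le C_N\|f\|_{C^N}$. If $v$ lies $j$ generations below $w$ and $\nu\in\mathbb R$, then $(\Theta_w(e^{i\nu\cdot}f))_v$ is a unimodular constant times $e^{i2^{-j}\nu\cdot}(\Theta_wf)_v$.*

**Proof** Use the equivalent norm $\|f\|_*:=\max_{r\le N}M^{-r}\|f^{(r)}\|_\infty$ with $M\ge1$. For $1\le r\le N$, Leibniz's rule gives
$$M^{-r}\|(\theta_{v,a}f(\cdot/2))^{(r)}\|_\infty\le(2^{-r}+C_N/M)\|f\|_* .$$
Since $0\le\theta_{v,a}\le1$, we get $\|\theta_{v,a}f(\cdot/2)\|_*\le\|f\|_*$ for large $M$. Hence $\sum_a\|\zeta_{va}\|_*^2\le q_v^2\mu^{-1}\|\zeta_v\|_*^2$. Over $m$ consecutive generations these factors multiply to $q^2\mu^{-m}<1$, which proves the estimate. The second claim follows by induction on $j$. ■

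For $\varphi\in\mathcal F$, the kernel $K_\varphi:=\sum_w[\varphi_w]$ is $C^\infty$ and has finite range. For $u\in\mathbb R^{q_w}$, put $g_{w,u}:=\sum_au_a\varphi_{wa}(\cdot-a)$. With $\mathbf e_w:=q_w^{-1/2}(1,\dots,1)$, Equation (7) reads $V_0\varphi_w=g_{w,\mathbf e_w}$.

Let $B_w$ be an orthonormal basis of $\mathbf e_w^\perp$. Then $\sum_a[\varphi_{wa}]=S[\varphi_w]+\sum_{u\in B_w}[g_{w,u}]$, and therefore
$$K_\varphi-SK_\varphi=[\varphi_\emptyset]+\sum_w\sum_{u\in B_w}[g_{w,u}]. \tag{8}$$
When $q_w=q$, the space $\mathbf e_w^\perp$ is spanned by the unit vectors $u^a:=(e_{a-1}-e_a)/\sqrt2$, $1\le a<q$, where $e_0,\dots,e_{q-1}$ is the standard basis.

**Lemma 6** *Let $J\in\mathbb N$, and let $g$ stand for $\varphi_\emptyset$ or for one of the functions $g_{w,u^a}$. The set of $\varphi\in\mathcal F$ for which $g$ is detected in $K_\varphi$ at level $J$ is open and dense.*

**Proof** The set is open because $g$ and $K_\varphi$ depend continuously on $\varphi$ in the uniform norm.

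For density, fix $\varphi\in\mathcal F$ and $n\in\mathbb N$. Let $b\ne0$ be real, smooth and supported in an interval of length less than $2^{-J}$. Take this interval inside $[0,1]$ in the first case and inside $[a,a+1]$ in the second. Put $\psi(x):=b(x)\cos\nu x$ and, in the two cases respectively,
$$\zeta:=\Theta_\emptyset\psi,\qquad \zeta:=2^{-1/2}\big(\Theta_{w(a-1)}\psi(\cdot+a-1)-\Theta_{wa}\psi(\cdot+a)\big).$$
In the second case the two contributions to (7) at $w$ cancel. Thus $\zeta\in\mathcal F$ in both cases.

Set $\varepsilon:=\nu^{-n-1}$ and $\varphi^*:=\varphi+\varepsilon\zeta$. By Lemma 5, $\|\varphi^*-\varphi\|_n\to0$ as $\nu\to\infty$. The function $g$ becomes $g^*=g+\varepsilon\psi$, and integration by parts gives $\langle g^*,\psi\rangle=\varepsilon\|\psi\|_2^2+O(\nu^{-N})$ for every $N$.

By (3), $Q_J(K_{\varphi^*},\psi)^{1/2}$ is the $\ell^2$ norm of the family
$$\langle\varphi^*_v(\cdot-s),\psi\rangle,\qquad v\in\mathbb T,\ s\in2^{-J}\mathbb Z .$$
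For each $v$, only a bounded number of $s$ contribute. We split this family into three parts.

- The part coming from $\varphi$ has norm $O(\nu^{-N})$, by integration by parts.
- The one or two components at which $\varepsilon\zeta$ starts contribute a vector of norm exactly $\varepsilon\|\psi\|_2^2$, because distinct shifts of $\psi$ by $2^{-J}\mathbb Z$ have disjoint supports.
- By Lemma 5, the other components of $\zeta$ are fixed smooth functions with square summable $C^N$ norms, modulated at frequencies of modulus at most $\nu/2$. Since $\psi$ is modulated at $\pm\nu$, integration by parts bounds their contribution by $O(\nu^{-N})$.

As $\|\psi\|_2^2\to\|b\|_2^2/2$, we conclude that $\langle g^*,\psi\rangle^2/Q_J(K_{\varphi^*},\psi)\to1$. Hence (4) holds for large $\nu$. ■

We can now prove the main result of this section.

**Theorem 7** *For every $\lambda>2$ there are a nonzero compactly supported $C^\infty$ function $\varphi:\mathbb R\to\ell^2$ and bounded operators $h_n$ on $\ell^2$, only finitely many of them nonzero, such that*
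$$\varphi(\cdot/2)=\sum_nh_n\varphi(\cdot-n),\qquad \sum_nh_nh_{n+2k}^*=\lambda\delta_{k,0}\,\mathrm{Id},\quad k\in\mathbb Z, \tag{9}$$
*and the following hold. The $C^\infty$ kernel $K(x,y):=\sum_k(\varphi(x-k),\varphi(y-k))_{\ell^2}$ is refinable with constant $\lambda$. The integer shifts of the components of $\varphi$ form an orthonormal basis for $\mathcal H_K$. If $\lambda>9$, we may take $\operatorname{supp}\varphi\subseteq[0,2]$ with only $h_0,h_1,h_2$ nonzero.*

**Proof** By Baire's theorem, some $\varphi\in\mathcal F$ lies in all of the countably many sets of Lemma 6. By (8), Theorem 3 applies to $K_\varphi$.

We claim that each $\varphi_w$ has norm one in $\mathcal H_{K_\varphi}$. This holds for $w=\emptyset$. If it holds for $w$, then $g_{w,\mathbf e_w}=V_0\varphi_w$ and the $g_{w,u}$, $u\in B_w$, are orthonormal. The functions $\varphi_{wa}(\cdot-a)$ are obtained from them by an orthogonal matrix, and integer shifts are unitary, so the claim holds for the children of $w$. Thus the functions $\varphi_w(\cdot-k)$ are unit vectors that form a tight frame with bound one. They are therefore an orthonormal basis.

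On $\ell^2(\mathbb T)$, define $(h_az)_w:=\sqrt{\mu/q_w}\,z_{wa}$ if $0\le a<q_w$, and $(h_az)_w:=0$ otherwise. Then $h_ah_b^*=0$ for $a\ne b$, and $\sum_ah_ah_a^*=\mu\,\mathrm{Id}$. Together with (7), this gives (9) for $\lambda=\mu$. If $\lambda>9$, the choice $\mu=\lambda$, $m=1$, $q=3$ proves the last assertion.

For general $\lambda>2$, take $\mu=2\lambda$, replace $\varphi$ by $A\varphi$, and apply Proposition 4. By (6), the new mask is $(h_n+h_{n-1})/2$. The relations above show that it satisfies (9) with constant $\mu/2$. ■

The mask cannot be shortened to $h_0,h_1$. A continuous compactly supported solution would then be supported in $[0,1]$. It would vanish at the integers, and hence at all dyadic rationals.

## 5. Refinable Kernels with the Optimal Constant and Smoothness

To reach $\lambda=2$ we need $\mu=4$, where the series in Lemma 5 no longer converges. We therefore perturb the kernel itself.

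Fix $\mu\ge4$ and a weight $\omega$ satisfying (2). Call $F$ *rapid* if $Fe^{N\omega}$ is bounded for every $N$. Let $\mathcal D_\omega$ consist of the $f\in C_c$ with rapid $\hat f$. We use the classical facts that $\mathcal D_\omega$ contains nonzero functions supported in any given interval, contains partitions of unity on compact sets subordinate to any open cover, and is closed under products, differentiation, affine changes of variable and multiplication by $x$ (Björck, 1966, Chapter 1).

For a continuous shift invariant function $E(x,y)$ of finite range, set
$$\sigma_E(t):=\int_0^1\!\int_{\mathbb R}E(y+x,y)e^{-ixt}dx\,dy .$$
Then $\sigma_{[f]}=|\hat f|^2$, and $\sigma_E=\hat l$ if $E(x,y)=l(x-y)$. Let $\mathcal K_r$ be the set of continuous shift invariant kernels $E$ with $\rho(E)<r$ and rapid $\sigma_E$. Our first lemma is a version of the Wold decomposition.

**Lemma 8** *Every continuous shift invariant kernel $E$ with $\rho(E)<r<\infty$ is a countable sum $\sum_i[f_i]$, where each $f_i\in C_c$ is supported in an interval of length less than $r$. Moreover, $\sigma_E=\sum_i|\hat f_i|^2$.*

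**Proof** Choose $p\in\mathbb N$ with $\rho(E)+1/p<r$. In the separable real RKHS of $E$, let $M_n$ be the closed span of $E(\cdot,x)$, $x\le n/p$. Its elements vanish to the right of $n/p+\rho(E)$. Hence the $M_n$ have trivial intersection and dense union.

Elements of $M_{n+1}\ominus M_n$ are supported in $[n/p,(n+1)/p+\rho(E)]$, and the unit shift maps $M_n$ unitarily onto $M_{n+p}$. Let the $f_i$ run through orthonormal bases of $M_{n+1}\ominus M_n$ for $0\le n<p$. Their integer shifts form an orthonormal basis, so $E=\sum[f_i]$. The formula for $\sigma_E$ follows by bounded convergence. ■

We record three consequences. First, $\sigma_E\ge0$ and $\sigma_{SE}(t)=\frac4\mu\sigma_E(2t)$.

Second, let $E\in\mathcal K_1$, and let $\ell\in\mathcal D_\omega$ be supported in an interval of length at most one. At most two integer shifts of each $f_i$ overlap any given translate of $\ell$. Parseval's identity and Minkowski's inequality therefore give
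$$Q_J(E,\ell)\le2^J\Big(\int\sqrt{\sigma_E}\,|\hat\ell|\Big)^2. \tag{10}$$

Third, let $E\in\mathcal K_r$. Then $f_i\in\mathcal D_\omega$, and $\sum_i\|f_i\|_{C^N}^2<\infty$ by Sobolev's inequality, so $E$ is $C^\infty$. For $f=\sum c_{i,k}f_i(\cdot-k)$ we have $|\hat f(t)|^2\le\sigma_E(t)\sum_i|\sum_kc_{i,k}e^{-ikt}|^2$. Since $\sigma_Ee^{N\omega}=O((1+|t|)^{-2})$, it follows that
$$\int|\hat f|^2e^{N\omega}\le C_N\|f\|^2_{\mathcal H_E},\qquad f\in\mathcal H_E. \tag{11}$$

The next lemma supplies kernels of short range that absorb the errors caused by a perturbation. For $v\in\mathcal D_\omega$, define
$$P_v(t):=(1+t^2)\big(|\hat v(t)|^2+t^2|(\hat v)'(t)|^2\big),\qquad F_v(t):=4\int_{|t|}^\infty sP_v(s)\,ds,$$
and let $L_v(x,y):=l_v(x-y)$, where $\hat l_v=F_v$.

**Lemma 9** *(1) If $v\in\mathcal D_\omega$ is supported in an interval of length less than one, then $L_v\in\mathcal K_1$ and $[v']\le L_v-SL_v$.*

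*(2) Let $f\in\mathcal D_\omega$, and assume that $\int f=0$ if $\mu=4$. Then $[f]\le L-SL$ for some $L\in\mathcal K_1$.*

**Proof** (1) Let $r<1$ be the length of the interval. The even function $P_v$ is the Fourier transform of a smooth function supported in $[-r,r]$. The function $F_v\ge0$ is rapid and satisfies $F_v'=-4tP_v$ on $\mathbb R$. Thus $xl_v(x)$ is supported in $[-r,r]$, and $L_v\in\mathcal K_1$.

For $f\in\mathcal D_\omega$, apply the inequality $\sum_k|h(k)|^2\le2\int(|h|^2+|h'|^2)$ to $h(s):=\sum_pc_pf(x_p-s)$. By Plancherel's theorem,
$$[f](x,y)\le\frac1{2\pi}\int2(1+t^2)|\hat f(t)|^2e^{i(x-y)t}dt \tag{12}$$
in the order of kernels.

For $0<t\le s\le2t$ we have $|\hat v(t)|^2\le2|\hat v(s)|^2+2t\int_t^{2t}|(\hat v)'|^2$. Averaging over $s$ gives
$$2(1+t^2)t^2|\hat v(t)|^2\le F_v(t)-F_v(2t)\le F_v(t)-\tfrac4\mu F_v(2t), \tag{13}$$
and this extends to all real $t$ by evenness. The right side is $\sigma_{L_v-SL_v}$. Since $L_v-SL_v$ is translation invariant, (12) with $f=v'$ proves the claim.

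(2) We use a partition of unity and the inequality $[\sum_{p=1}^nf_p]\le n\sum_p[f_p]$. If $\int f=0$, we split the compactly supported primitive of $f$ into pieces of short support and apply part (1).

If $\mu>4$, we split $f$ itself, and so may assume that $f=v\ne0$ is as in part (1). The right side of (13) is at least $(1-4/\mu)F_v(1)>0$ on $[-1,1]$. Together with (13), this shows that it dominates a positive multiple of $2(1+t^2)|\hat v|^2$ on $\mathbb R$. By (12), a multiple of $L_v$ serves as $L$. ■

We now make one term of (5) detectable while keeping the range below one.

**Lemma 10** *Let $K\in\mathcal K_1$. Let $g\in\mathcal D_\omega$ be supported in $[x_0-r,x_0+r]$ with $0<r<1$, and suppose that $[g]\le K-SK$. Given $J,n\in\mathbb N$ and $\kappa>0$, there are $K^*\in\mathcal K_1$, $E\in\mathcal K_2$, and $g^*\in\mathcal D_\omega$ supported in the same interval, such that:*

*(a) $K^*-SK^*=K-SK-[g]+[g^*]+E$;*

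*(b) the functions $K^*-K$, $g^*-g$, $[g^*]-[g]$ and $E$ have uniform norm less than $\kappa$, and $\sigma_{K^*}\le\sigma_K+\kappa e^{-n\omega}$;*

*(c) $g^*$ is detected in $K^*$ at level $J$.*

**Proof** We may assume that $n\ge2$, so that $e^{-n\omega}$ is integrable. If $\mu=4$, then $|\hat g(0)|^2\le\sigma_{K-SK}(0)=0$. In all cases, therefore, Lemma 9 provides $L\in\mathcal K_1$ with $S[g]\le L-SL$.

Choose $0<\eta<\min\{r,1-r,2^{-J-1}\}$ and a nonzero $b\in\mathcal D_\omega$ supported in $[x_0-\eta,x_0+\eta]$. For $0<\delta<1$ and $\nu\ge1$, set
$$\psi(x):=(b(x)\cos\nu x)',\qquad v(x):=b(x/2)\cos(\nu x/2),\qquad \varepsilon:=e^{-(n+5)\omega(\nu)},$$
$$g^*:=g+\varepsilon\psi,\qquad K^*:=K-[g]+[g^*]+\delta L+2\delta^{-1}\varepsilon^2L_v .$$
The support of $v$ lies in an interval of length $4\eta<1$. Also $K\ge[g]$, and $[g^*]-[g]$ has range at most $r+\eta<1$. Hence $K^*\in\mathcal K_1$.

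Identity (a) holds with
$$E:=\delta(L-SL)+2\delta^{-1}\varepsilon^2(L_v-SL_v)-S([g^*]-[g]).$$
We have $[g^*]-[g]\le\delta[g]+2\delta^{-1}\varepsilon^2[\psi]$ and $S[\psi]=\frac4\mu[v']\le L_v-SL_v$. Thus $E$ is a kernel, and $E\in\mathcal K_2$.

Next we estimate the dependence on $\nu$. We have
$$\hat\psi(t)=\tfrac{it}2\big(\hat b(t-\nu)+\hat b(t+\nu)\big),\qquad \hat v(t)=\hat b(2t-\nu)+\hat b(2t+\nu),$$
and both $\hat b$ and $(\hat b)'$ are rapid. Using subadditivity and $1+|t|\le e^{\omega(t)}$, we obtain for every $N$
$$|\hat\psi(t)|\le C_Ne^{\omega(\nu)-N\omega(|t|-\nu)},\qquad F_v(t)\le C_Ne^{5\omega(\nu)-N\omega((|t|-\nu/2)_+)}, \tag{14}$$
with $C_N$ independent of $\nu$. The second bound comes from integrating $sP_v(s)\le C_Ne^{5\omega(\nu)-(N+2)\omega(s-\nu/2)}$ over $s\ge|t|$.

By (14), $\varepsilon|\hat\psi|e^{n\omega}$ and $\varepsilon^2F_ve^{n\omega}$ tend to zero uniformly as $\nu\to\infty$. So do $\varepsilon\psi$, $[g^*]-[g]$ and $\varepsilon^2L_v$. Moreover,
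$$\sigma_{K^*}-\sigma_K=|\hat g+\varepsilon\hat\psi|^2-|\hat g|^2+\delta\sigma_L+2\delta^{-1}\varepsilon^2F_v .$$
Hence (b) holds if we first fix a small $\delta$ and then take $\nu$ large.

For (c), call a quantity *negligible* if it is $O(e^{-N\omega(\nu)})$ for every $N$. Subadditivity gives
$$\omega(|t|-\nu)+\omega((|t|-\nu/2)_+)\ge\omega(\nu/2)\ge\omega(\nu)/2 .$$
By (14), $\int\sqrt F\,|\hat\psi|$ is therefore negligible, both for $F=F_v$ and for each fixed rapid $F\ge0$. By (10), the quantities $Q_J(K,\psi)$, $Q_J(L,\psi)$ and $Q_J(L_v,\psi)$ are negligible. So is $Q_J([g],\psi)$, since $[g]\le K$.

Distinct shifts of $\psi$ by $2^{-J}\mathbb Z$ have disjoint supports. By (3), both $\langle g^*,\psi\rangle$ and $Q_J(K^*,\psi)^{1/2}$ thus equal $\varepsilon\|\psi\|_2^2$ up to a negligible error. Since $\|\psi\|_2\to\infty$, their ratio tends to one. This proves (c) for large $\nu$. ■

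Each application of Lemma 10 creates new terms in (5), which must in turn be made detectable. We handle them by iteration.

**Proposition 11** *There is a nonzero $K\in\mathcal K_2$ that satisfies the hypotheses of Theorem 3.*

**Proof** Let $I:=\mathbb N\times\mathbb N$ and $I_n:=\{1,\dots,n\}\times\mathbb N$. Choose a sequence $(i_n,J_n)$ with $i_n\in I_n$ that visits every element of $I\times\mathbb N$. We construct $K^{(n)}\in\mathcal K_1$ and $g_i^{(n)}\in\mathcal D_\omega$ with
$$K^{(n)}-SK^{(n)}=\sum_{i\in I_n}[g_i^{(n)}]. \tag{15}$$
Each $g_i^{(n)}$ will be supported in an interval of length less than two that depends only on $i$.

Start with $K^{(1)}:=L_v$ for some $v\neq0$ as in Lemma 9(1). Lemma 8, applied to $K^{(1)}-SK^{(1)}\in\mathcal K_2$, gives (15). Here and below, finite families are padded with zero functions.

At step $n$, apply Lemma 10 to $K^{(n)}$ and $g_{i_n}^{(n)}$ with parameters $J_n,n,\kappa_n$. Set $K^{(n+1)}:=K^*$, replace $g_{i_n}^{(n)}$ by $g^*$, and keep the other functions. Decompose $E$ by Lemma 8, and index the new functions by $\{n+1\}\times\mathbb N$. Then (15) holds for $n+1$.

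We take $\kappa_1:=1$. We choose $\kappa_{n+1}\le\kappa_n/2$ so small that the detection achieved at step $n$ survives changes of $K^{(n+1)}$ and $g^*$ of uniform size at most $2\kappa_{n+1}$.

By (b), the kernels $K^{(n)}$ converge uniformly to a kernel $K$ with $\rho(K)\le1$, and each $g_i^{(n)}$ converges uniformly to some $g_i\in C_c$. For every $n$ we have $\sigma_K\le\sigma_{K^{(n)}}+2\kappa_ne^{-n\omega}$, so $K\in\mathcal K_2$.

For fixed $x,y$, the family $([g_i^{(n)}](x,y))_i$, extended by zero, changes at step $n$ by at most $2\kappa_n$ in $\ell^1(I)$. Indeed, the new terms contribute at most $\|E\|_\infty$ by the Cauchy–Schwarz inequality. Hence (15) passes to the limit and gives (5).

By the choice of the $\kappa_n$, every $g_i$ is detected in $K$ at every level. In particular $g_i\ne0$, so $K\ne0$. We take $U$ to be the standard basis of $\ell^2(I)$. ■

We close this section with the main result of the paper.

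**Theorem 12** *Let $d\in\mathbb N$, $\lambda>0$, $R>0$, and let $\omega$ be a weight. The following statements are equivalent.*

*(i) There is a nonzero continuous shift invariant kernel $K$ on $\mathbb R^d$ that is refinable with constant $\lambda$ and satisfies $\rho(K)\le R$ and $\mathcal H_K\subseteq W_\omega$.*

*(ii) $\lambda\ge2^d$ and $\int_1^\infty\omega(t)\,t^{-2}dt<\infty$.*

*When they hold, $K$ can be chosen real and infinitely differentiable.*

**Proof** Proposition 1 shows that (i) implies (ii).

Assume (ii), and set $\mu:=2\lambda^{1/d}\ge4$. Let $M$ be the kernel of Proposition 11. By Proposition 4, the shift invariant $C^\infty$ kernel $M^A$ is nonzero and refinable with constant $\lambda^{1/d}$. It has range at most three. It satisfies (11), because $M$ does and $|\widehat{Af}|\le|\hat f|$.

For an integer $p\ge3\sqrt d/R$, set
$$K(x,y):=\prod_{j=1}^dM^A(px_j,py_j).$$
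This kernel is real, $C^\infty$ and shift invariant, and $\rho(K)\le R$. Rescaling by $p$ preserves (1) and, with new constants, (11).

The space $\mathcal H_K$ is the Hilbert tensor product of the spaces of the factors. A tensor product of isometries is an isometry, so (1) holds with constant $\lambda$. The embeddings (11) also pass to the tensor product. Since $\omega(|t|)\le\sum_j\omega(t_j)$, we obtain $\mathcal H_K\subseteq W_\omega$. ■

## 6. Discussion and Conclusions

Let $K$ be one of the smooth kernels of Theorems 7 and 12. If $f$ lies in every $\mathcal H_{K_{-n}}$, then $|f(x)|^2\le\lambda^{-n}\|K\|_\infty\|f\|_{\mathcal H_K}^2$ for all $n$, so $f=0$. The inclusions $\mathcal H_{K_n}\subset\mathcal H_{K_{n+1}}$ are therefore proper. Moreover, $\mathcal H_K$ is the orthogonal sum of the spaces of the wavelet-like kernels $K_{n+1}-K_n$, $n<0$, each of which is $C^\infty$ and has finite range.

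On the scale $W_\omega$, refinability thus costs no smoothness beyond what compact support already costs. By Proposition 2, the price is the loss of a frame of kernel functions. Such a frame is part of a multiresolution analysis in the sense of Xu and Zhang (2007), so the examples cannot be improved to have one.

Our constructions are existence proofs, and we make no claim about their numerical use. Their bases are orthonormal in $\mathcal H_K$, not in $L^2$. We do not know whether Theorem 7, with its finite mask, remains true at the endpoint $\lambda=2$.
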